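# Indefinite Splitting Matrices: Width of Order $(n/d)^2$ Removes All Spurious Local Minima of Gaussian RBF Networks on $d\le n\le c_0d^2$ Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruling out spurious local minima in small networks is a basic problem in the theory of neural networks. Splitting steepest descent attaches a *splitting matrix* to every neuron. When this matrix is positive definite, a bad local minimum can survive any number of duplications of the neuron, which led Wu et al. (2020) to introduce negatively weighted copies. We show that this obstruction does not arise for Gaussian radial basis function (RBF) units in high dimension. Take $n$ Gaussian inputs in $\mathbb R^d$ with $d\le n\le c_0d^2$, where $c_0$ is a small absolute constant. With high probability, for all labels and all stationary points, every neuron that receives a nonzero error signal has at least $c_0d^2/n$ splitting eigenvalues of each sign.

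It follows that, on such inputs, Gaussian RBF and softmax networks with $q$ outputs and width $m\ge Cq^2(n/d)^2$ have no spurious local minima for any differentiable convex loss. For fixed $q$ and $n=O(d)$, a constant number of neurons is enough. For scalar RBF networks whose units share one fixed shape, all strict sublevel sets are also connected. The restriction $n=O(d^2)$ is necessary. We do not determine whether $(n/d)^2$ can be lowered to $n/d$, and we prove no convergence rate.

## 1 Introduction

Networks with far fewer neurons than training samples are routinely trained to zero loss, but theory says little about their local minima. For one hidden layer, the classical results on valleys and sublevel sets require a width of about the sample size $n$ [14, 18, 28]. Even that width does not remove spurious local minima: for a large class of smooth activations they can occur at every width [6]. The best-known positive results at smaller width use quadratic activations [8, 25] or add noise to every neuron on every sample [26].

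Neuron splitting explains why width alone may not help. Liu et al. [15] proposed *splitting steepest descent* (S2D), which grows a network by replacing a neuron with nearby copies. The second-order effect on the loss is given by the neuron's splitting matrix. If this matrix is positive definite, a bad minimum of a narrow network can persist in arbitrarily wide networks [7, 10]. Wu et al. [30] observed that a copy with negative weight reverses the sign of the effect. Their *signed* method (S3D) can therefore proceed whenever some splitting matrix is nonzero. Their analysis assumes that the matrices $x_\ell x_\ell^\top$ built from the inputs are linearly independent, which requires $n=O(d^2)$.

This leaves open which signs the eigenvalues of a splitting matrix can actually have. We answer that question for Gaussian RBF units on Gaussian inputs with $d\le n\le c_0d^2$. At a stationary point, their splitting matrices have the form $\sum_\ell\gamma_\ell x_\ell x_\ell^\top$, where $\gamma$ is an affine dependence among the inputs. We prove that, with high probability, the smallest number of negative eigenvalues over *all* nonzero affine dependences is of order $d^2/n$.

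This has consequences at fixed width. For a scalar output, the Hessian in the hidden weights is the block diagonal matrix of the splitting matrices plus a term of rank at most $n$. That term cannot cancel more than $n$ negative eigenvalues, so about $n^2/d^2$ active neurons force a descent direction. A second-order open mapping argument extends the conclusion to all local minima, to several outputs and to softmax networks. A further argument connects the sublevel sets of scalar RBF networks with a common fixed shape.

To our knowledge, these are the first results that exclude all spurious local minima of a standard non-polynomial network at width $o(n)$, with $n$ well above $d$, for arbitrary labels and without added noise or regularization.

## 2 Background: Splitting Matrices of Exponential Units

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$. A *Gaussian RBF network* of width $m$ with $q$ outputs is
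$$
f(x)=\sum_{i=1}^m w_i\exp\Big(-\tfrac12(x-\mu_i)^\top A_i(x-\mu_i)\Big). \tag{1}
$$
The weights $w_i\in\mathbb R^q$ and centers $\mu_i\in\mathbb R^d$ are trained. The *shape matrices* $A_i\succ0$ may be fixed or trained, unless stated otherwise. A *softmax network* is
$$
f(x)=\frac{\sum_{i=1}^m w_i\,e^{\theta_i^\top x+b_i}}{\sum_{i=1}^m e^{\theta_i^\top x+b_i}}, \tag{2}
$$
with $w_i,\theta_i,b_i$ all trained.

Let $F\in\mathbb R^{n\times q}$ have rows $f(x_\ell)$. The loss is $L=\Phi(F)$ for a function $\Phi$ that contains the labels, such as $\Phi(F)=\frac12\|F-Y\|_F^2$. We call $R=\nabla\Phi(F)$ the *residual*. A local minimum is *spurious* if it is not global.

For fixed shapes, the substitution $\theta_i=A_i\mu_i$, $a_i=w_ie^{-\mu_i^\top A_i\mu_i/2}$ is a diffeomorphism. It turns (1) into
$$
f(x)=\sum_{i=1}^m a_i\,\pi_i(x)\,e^{\theta_i^\top x},\qquad \pi_i(x)=e^{-x^\top A_ix/2}>0. \tag{3}
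$$
The splitting matrix [15] of neuron $i$ is the Hessian of its output in $\theta_i$, paired with the residual. For (3) it equals $S(\gamma_i)$, where
$$
S(\gamma):=\sum_{\ell=1}^n\gamma_\ell\,x_\ell x_\ell^\top,\qquad
\gamma_{i\ell}:=\langle R_\ell,a_i\rangle\,\pi_i(x_\ell)\,e^{\theta_i^\top x_\ell}. \tag{4}
$$
We call $\gamma_i\in\mathbb R^n$ the *error signal* of neuron $i$. At a stationary point, the derivatives in the scale of $a_i$ and in $\theta_i$ vanish. Hence $\gamma=\gamma_i$ satisfies
$$
\sum_\ell\gamma_\ell=0,\qquad \sum_\ell\gamma_\ell x_\ell=0. \tag{5}
$$
A vector satisfying (5) is an *affine dependence*. Under (5), the splitting matrix in the center coordinates of (1) is $A_iS(\gamma_i)A_i$, which has the same numbers of positive and negative eigenvalues.

**Definition.** For $\nu\ge1$, the inputs are *$\nu$-indefinite* if $S(\gamma)$ has at least $\nu$ negative eigenvalues for every nonzero affine dependence $\gamma$.

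Replacing $\gamma$ by $-\gamma$ shows that there are then also at least $\nu$ positive eigenvalues. The definition involves neither labels nor network parameters.

### 2.1 Main Results: Indefinite Splittings and the Loss Landscape

Our first result determines how indefinite Gaussian inputs are. All proofs are in the Appendix.

**Theorem 2.1 (Indefinite Splitting Matrices).** *There are absolute constants $c_0,C>0$ with the following property. Let $d\le n\le c_0d^2$, and let the inputs be i.i.d. Gaussian with nonsingular covariance. With probability at least $1-Ce^{-c_0d}$:*

*i) the inputs are $\nu$-indefinite for $\nu=c_0d^2/n$;*

*ii) if $n\ge d+2$, there is a nonzero affine dependence $\gamma$ for which $S(\gamma)$ has at most $Cd^2/n$ negative eigenvalues.*

The next three theorems are deterministic. On the event of Theorem 2.1 they hold with
$$
n/\nu=(n/d)^2/c_0,
$$
simultaneously for all losses and labels, including labels chosen after seeing the inputs. Define
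$$
M_q:=1+\sum_{r=1}^q\big(\lfloor rn/\nu\rfloor+1\big).
$$
For Gaussian inputs, $M_q=O\big(q^2(n/d)^2\big)$.

**Theorem 2.2 (No Spurious Local Minima).** *Assume the inputs are $\nu$-indefinite and $\Phi$ is differentiable. Consider an RBF network of width $m\ge M_q$, or a softmax network of width $m\ge M_{q+1}$. Then $\nabla\Phi(F)=0$ at every local minimum of $L$. If $\Phi$ is convex, every local minimum is global. For the squared loss, every local minimum fits all labels exactly.*

The local minimum need not be strict, and its neurons may coincide or have zero weight.

**Theorem 2.3 (Strict Saddles).** *Assume the inputs are $\nu$-indefinite, $q=1$, and $\Phi$ is twice continuously differentiable. At a stationary point of an RBF network with $R\ne0$ and $k$ nonzero output weights, the Hessian of $L$ has at least $k\nu-n$ negative eigenvalues.*

Statements about stationary points do not cover valleys that run off to infinity, which are common in practice [16]. The next theorem excludes spurious valleys as well.

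**Theorem 2.4 (Connected Sublevel Sets).** *Assume the inputs are $\nu$-indefinite. Consider an RBF network with $q=1$ whose units share one fixed shape matrix, and let $m\ge4\lceil3n/\nu\rceil+8$. Then:*

*i) every vector in $\mathbb R^n$ is the output of some network;*

*ii) for every convex $\Phi\colon\mathbb R^n\to\mathbb R$ and every $\alpha$, the set $\{L<\alpha\}$ is path-connected.*

For the squared loss, every nonempty strict sublevel set is therefore a single component that contains a network of zero loss.

The bound on $n$ in Theorem 2.1 can be improved by at most a constant factor.

**Theorem 2.5 (Failure with More Samples).** *Let $n\ge(d+1)(d+2)/2$, and let the inputs be i.i.d. Gaussian with nonsingular covariance. Consider the squared loss and scalar RBF networks whose units share one fixed shape matrix. Almost surely there is a nonempty open set of labels for which $L$ has a spurious local minimum at every width $m\ge2$.*

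**Remark (structured inputs).** Suppose the inputs lie in $\mathbb R^D$, and some affine map $x\mapsto Px+p$ sends them to i.i.d. standard Gaussian vectors in $\mathbb R^d$. Every affine dependence $\gamma$ of the inputs is one of their images, and the images have the matrix $PS(\gamma)P^\top$. So Theorem 2.1 i) still holds. This covers Gaussian noise added to arbitrary points of a fixed subspace of codimension $d$.

**Remark (deeper networks).** Feed the $q$ outputs into any differentiable network $g$, followed by a differentiable convex loss. At a local minimum of the whole model, Theorem 2.2 applies with $g$ frozen and absorbed into $\Phi$. The error propagated back through $g$ thus vanishes on every sample. If the Jacobian of $g$ is surjective at each $f(x_\ell)$, the minimum is global.

**Consequence for Splitting Descent.** Take a scalar RBF network, the squared loss, and inputs as in Theorem 2.1. At a stationary point of positive loss, every neuron with $w_i\neq0$ has a negative splitting eigenvalue. A positive binary splitting therefore already lowers the loss. If each parametric phase of S2D or S3D ends at a local minimum, the loss is exactly zero by width $M_1=O\big((n/d)^2\big)$. The bound $O\big((n/(d\eta))^{3/2}\big)$ of [30] grows as the target loss $\eta$ decreases, while ours does not. On the other hand, their bound does not require the parametric phases to converge.

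## 3 Related Works

Fukumizu and Amari [10] showed that the matrix now called the splitting matrix decides whether duplicating a neuron produces minima or saddles. Ding et al. [7] give a detailed classification in terms of its definiteness. Theorem 2.5 is an instance of this mechanism. Safran et al. [23] prove that splitting turns non-global minima into saddles in a ReLU teacher-student model, under a condition on the norms. Theorem 2.1 instead determines the signs of the eigenvalues, for all labels at once.

Spurious local minima are known for many activations [6, 31]. For quadratic activations, they disappear at widths of order $d$ [25] or $\sqrt n$ [8], under the assumptions of those papers. Nguyen and Hein [19] treat analytic activations at width about $n$, under nondegeneracy conditions on the stationary point. Bianchini et al. [5] treat RBF networks on data separable by hyperspheres.

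Soudry and Carmon [26] reach width $n/d$ for differentiable local minima of leaky ReLU networks with multiplicative noise. They also remark, as a heuristic, that a traceless Hessian term may have too many negative eigenvalues for a term of rank $n$ to cancel. Our count makes a version of this rigorous. Trace identities were used to exclude minima of population losses in [21].

Local openness as a tool for loss landscapes appears in [20]. Lemma B.1 is a variant of the second-order openness criterion of geometric control [2, Ch. 20], and we prove it directly. Moving a neuron of zero weight to certify optimality is a known device [12]. Connecting two networks after sparsifying them goes back to [9]. The use of simplicial faces in Lemma B.3 is related to the mixture decompositions of [17].

By duality, the inputs are $1$-indefinite exactly when they lie on an ellipsoid, with any center, and impose independent conditions on polynomials of degree at most two. Fitting an ellipsoid to random points was proposed in [24] and shown to be possible for up to a constant times $d^2$ Gaussian points in [4, 13, 27]. Theorem 2.1 goes from one eigenvalue of each sign to the correct order $d^2/n$. Its net argument follows the division into compressible and incompressible vectors in [22].

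## 4 Conclusion

On $d\le n\le c_0d^2$ Gaussian inputs, the splitting matrices of Gaussian RBF units have many eigenvalues of both signs whenever their error signal is nonzero. For a fixed number of outputs, this removes all spurious local minima at width of order $(n/d)^2$.

Three limitations remain. First, parameter counting only requires width of order $n/d$, and Theorem 2.1 ii) shows that a uniform bound over affine dependences cannot close the gap. Second, the proof needs the identities (5), which are special to exponential units. Third, we do not prove that gradient descent stays bounded or converges quickly.

## References

[1] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349, 2011.

[2] A. Agrachev, Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6, 1955.

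[4] A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv, 2023.

[5] M. Bianchini, P. Frasconi, M. Gori. Learning without local minima in radial basis function networks. *IEEE Trans. Neural Networks* 6, 1995.

[6] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[7] T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

[8] S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.

[9] C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

[10] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

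[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[12] B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

[13] J.-T. Hsieh, P. Kothari, A. Potechin, J. Xu. Ellipsoid fitting up to a constant. *ICALP*, 2023.

[14] D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039.

[15] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

[16] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.

[17] G. Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika* 49, 2013.

[18] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

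[19] Q. Nguyen, M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.

[20] M. Nouiehed, M. Razaviyayn. Learning deep models: critical points and local openness. arXiv, 2018.

[21] R. Panigrahy, A. Rahimi, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

[22] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.

[23] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005.

[24] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[25] M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory* 65, 2019.

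[26] D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.

[27] M. Tulsiani, J. Wu. Ellipsoid fitting up to constant via empirical covariance estimation. arXiv, 2023.

[28] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

[29] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[30] L. Wu, M. Ye, Q. Lei, J. Lee, Q. Liu. Steepest neural architecture descent: escaping local optimum with signed neuron splittings. arXiv:2003.10392.

[31] C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A Derivation of the Eigenvalue Counts

By (5), an invertible affine change of the inputs changes $S(\gamma)$ by a congruence. We may therefore assume $x_\ell\sim\mathcal N(0,I_d)$. Since $d\le n\le c_0d^2$ forces $d\ge1/c_0$, we may also assume that $d$ is large and $n\le d^2$. The letters $c,C$ denote absolute constants, and "w.h.p." means with probability at least $1-Ce^{-cd}$. We write $\|\cdot\|_*$ for the nuclear norm.

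We will show that $S(\gamma)$ has a large nuclear norm, a much smaller trace, and a controlled Frobenius norm. The relevant norm on coefficient vectors, and its dual, are
$$
K(\gamma)=\min_{\gamma=\gamma'+\gamma''}\big(\|\gamma'\|_1+\sqrt d\,\|\gamma''\|_2\big),\qquad
K^*(r)=\max\big(\|r\|_\infty,\ \|r\|_2/\sqrt d\big).
$$

### A.1 Probabilistic Tools

Besides Gaussian concentration and Bernstein's inequality [29], we use four published facts.

- **Anderson [3].** A centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of it.
- **Chevet [29, §8.7].** For independent $g_\ell\sim\mathcal N(0,I_p)$, we have $\mathbb E\|[r_1g_1,\dots,r_ng_n]\|_{\rm op}\le\|r\|_2+\sqrt p\,\|r\|_\infty$.
- **Gordon [11].** Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^n$, and let $\xi\sim\mathcal N(0,I_n)$. With probability at least $1-e^{-u^2/2}$,
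$$\min_{\gamma\in\mathcal T}\Big\|\sum_\ell\gamma_\ell x_\ell\Big\|\ge\sqrt{d-1}-\mathbb E\sup_{\gamma\in\mathcal T}\langle\xi,\gamma\rangle-u.$$
- **Adamczak et al. [1, Theorem 1].** Let $W_1,\dots,W_D$ be independent in $\mathbb R^D$, and let $\psi,\kappa\ge1$. Assume $\|\langle W_\ell,y\rangle\|_{\psi_1}\le\psi$ for all unit $y$, and $\mathbb P(\max_\ell\|W_\ell\|>\kappa\sqrt D)\le e^{-\sqrt D}$. With probability at least $1-2e^{-c\sqrt D}$, every unit $y$ satisfies
$$\Big|\sum_\ell\big(\langle W_\ell,y\rangle^2-\mathbb E\langle W_\ell,y\rangle^2\big)\Big|\le C(\psi+\kappa)^2D.$$

Apply the last fact with $D=d^2$ and $W_\ell=x_\ell x_\ell^\top-I$, adding independent samples to reach $d^2$ vectors. Its hypotheses hold with absolute constants. Indeed, $x^\top Qx-\operatorname{tr}Q$ has $\psi_1$ norm at most $C\|Q\|_F$, and $\|W_\ell\|_F\le\|x_\ell\|^2+\sqrt d$. By duality there is an absolute constant $C_1\ge2$ such that w.h.p.
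$$
\Big\|\sum_\ell\gamma_\ell(x_\ell x_\ell^\top-I)\Big\|_F\le C_1d\,\|\gamma\|_2\qquad\text{for all }\gamma\in\mathbb R^n. \tag{6}
$$

Let $p=\lfloor d/2\rfloor$. Write $g_\ell$ for the first $p$ coordinates of $x_\ell$ and $g'_\ell$ for the next $p$. W.h.p.,
$$
\|x_\ell\|^2\le2d,\qquad \|g_\ell\|^2\ge d/4,\qquad\|g'_\ell\|^2\ge d/4\qquad\text{for all }\ell. \tag{7}
$$
Define the seminorm $N(\gamma)=d^{-1}\|\sum_\ell\gamma_\ell g_\ell g_\ell'^\top\|_*$. This matrix is an off-diagonal block of $S(\gamma)$, so $\|S(\gamma)\|_*\ge dN(\gamma)$. Under (6) and (7) we have $N(\gamma')\le2\|\gamma'\|_1$ and $N(\gamma'')\le C_1\sqrt d\,\|\gamma''\|_2$. Hence
$$
N\le C_1K. \tag{8}
$$

### A.2 A Uniform Lower Bound on the Nuclear Norm

**Lemma A.1.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Fix $\gamma\in\mathbb R^n$, and let $\hat\gamma\neq0$ be obtained by setting some of its entries to zero. Then*
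$$
\mathbb P\Big(N(\gamma)\le\delta K(\hat\gamma),\ \max_\ell\|g_\ell\|^2\le2d\Big)\le2\exp\Big(-\delta d\,\frac{K(\hat\gamma)^2}{\|\hat\gamma\|_2^2}\Big).
$$

*Proof.* Given the $g_\ell$, the terms $\gamma_\ell g_\ell g_\ell'^\top$ are independent centered Gaussian matrices. By Anderson's inequality, it suffices to treat $\gamma=\hat\gamma$.

Write $B_\gamma=[\gamma_1g_1,\dots,\gamma_ng_n]$. Choose $r$ with $K^*(r)=1$, $\langle r,\gamma\rangle=K(\gamma)$ and all $r_\ell\gamma_\ell\ge0$. Chevet's inequality gives $\mathbb E\|B_r\|_{\rm op}\le2\sqrt d$. So with probability at least $1/2$, both $\|B_r\|_{\rm op}\le8\sqrt d$ and $\min_\ell\|g_\ell\|^2\ge d/4$ hold. In that case
$$
\|B_\gamma\|_*\ge\frac{\sum_\ell r_\ell\gamma_\ell\|g_\ell\|^2}{\|B_r\|_{\rm op}}\ge\frac{\sqrt d\,K(\gamma)}{32}.
$$
As a function of $(g_1,\dots,g_n)$, the quantity $\|B_\gamma\|_*$ is $\|\gamma\|_2$-Lipschitz, by the triangle and Cauchy–Schwarz inequalities. Concentration about the median gives
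$$
\mathbb P\big(\|B_\gamma\|_*\le\sqrt d\,K(\gamma)/64\big)\le\exp\big(-c\,d\,K(\gamma)^2/\|\gamma\|_2^2\big). \tag{9}
$$

Now fix the $g_\ell$ outside the event in (9), with $\max_\ell\|g_\ell\|^2\le2d$. The vector $\sigma\in\mathbb R^p$ of singular values of $B_\gamma$ satisfies
$$\|\sigma\|_1\ge\sqrt d\,K(\gamma)/64,\qquad \|\sigma\|_2^2\le2d\,\|\gamma\|_2^2.$$
Also $K(\sigma)=\|\sigma\|_1$, because the all-ones vector in $\mathbb R^p$ has $K^*=1$.

By rotation invariance, $dN(\gamma)$ has the law of $\|[\sigma_1z_1,\dots,\sigma_pz_p]\|_*$ for independent $z_j\sim\mathcal N(0,I_p)$. Apply (9) with $\sigma$ in place of $\gamma$. It gives $N(\gamma)>K(\gamma)/64^2$ except with probability
$$\exp\big(-c\,d\,\|\sigma\|_1^2/\|\sigma\|_2^2\big)\le\exp\big(-c'd\,K(\gamma)^2/\|\gamma\|_2^2\big).\qquad\square$$

For a sparse vector, this probability is too large for a union bound over all of $\mathbb R^n$. We therefore raise the sparsity in stages.

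**Lemma A.2.** *For every $\alpha\in(0,1]$ there are $\alpha',\eta>0$, depending only on $\alpha$, with the following property. Let $1\le k\le d$ and $k\le j\le n$ satisfy $j\log(en/j)\le\eta dk$. Outside an event of probability at most $2e^{-\eta d}$, if (6) and (7) hold and $N\ge\alpha K$ on all $k$-sparse vectors, then $N\ge\alpha'K$ on all $j$-sparse vectors.*

*Proof.* Let $\varepsilon=\alpha/(4C_1)$. Take a $j$-sparse $\gamma$ with $K(\gamma)=1$, and form $\hat\gamma$ by setting its $k$ entries of largest magnitude to zero.

If $K(\hat\gamma)<\varepsilon$, then (8) gives
$$N(\gamma)\ge N(\gamma-\hat\gamma)-N(\hat\gamma)\ge\alpha(1-\varepsilon)-C_1\varepsilon\ge\alpha/2.$$

Let $\mathcal B$ be the set of the remaining vectors, and let $\tau=\delta\varepsilon/(2C_1)$. A volume bound on each support gives a $\tau$-net $\mathcal N\subset\mathcal B$ in the norm $K$ with
$$|\mathcal N|\le\binom nj(3/\tau)^j\le\exp\big(C_\alpha\,j\log(en/j)\big).$$
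The number $\|\hat\gamma\|_2$ is the Euclidean distance from $\gamma$ to the $k$-sparse vectors. For any decomposition $\gamma=\gamma'+\gamma''$, it is at most $\|\gamma'\|_1/\sqrt k+\|\gamma''\|_2$. Since $k\le d$, this gives $\|\hat\gamma\|_2\le1/\sqrt k$.

The event in Lemma A.1 thus has probability at most $2e^{-\delta\varepsilon^2dk}$ for each point of $\mathcal N$. With $\eta=\delta\varepsilon^2/(C_\alpha+1)$, the union of these events has probability at most $2e^{-\eta dk}$. Outside it, $N\ge\delta\varepsilon$ on $\mathcal N$, and (8) gives $N\ge\delta\varepsilon/2$ on $\mathcal B$. Take $\alpha'=\delta\varepsilon/2$. $\square$

By (7), $N\ge K/4$ on $1$-sparse vectors. Apply Lemma A.2 three times, with
$$(k,j)=(1,\lfloor\sqrt d\rfloor),\qquad(\lfloor\sqrt d\rfloor,d),\qquad(d,n).$$
The first two applications need only that $d$ is large. The third needs $n\le\eta d^2$, which holds for small $c_0$. So there is an absolute constant $\alpha_0>0$ such that w.h.p.
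$$
\|S(\gamma)\|_*\ge\alpha_0\,d\,K(\gamma)\qquad\text{for all }\gamma\in\mathbb R^n. \tag{10}
$$

### A.3 Proof of Theorem 2.1 i)

For a standard Gaussian vector $\xi$ with at most $n$ entries, let $\xi^0$ be $\xi$ clipped to $[-t,t]$, and let $\xi^1=\xi-\xi^0$. The normal density satisfies $\varphi(u+t)\le e^{-t^2/2}\varphi(u)$ for $u\ge0$. Hence
$$
\mathbb E\|\xi^1\|_2^2\le ne^{-t^2/2}\le2n/t^2. \tag{11}
$$

**Lemma A.3.** *W.h.p., every $\gamma$ with $\sum_\ell\gamma_\ell x_\ell=0$ satisfies $K(\gamma)\ge\frac{d}{80\sqrt n}\|\gamma\|_2$.*

*Proof.* Let $\rho=d/(80\sqrt n)$ and $\mathcal T=\{\gamma:\|\gamma\|_2=1,\ K(\gamma)\le\rho\}$, which we may assume is nonempty. Use (11) with $t=8\sqrt{n/d}$:
$$
\mathbb E\sup_{\gamma\in\mathcal T}\langle\xi,\gamma\rangle\le\rho\,\mathbb EK^*(\xi^0)+\mathbb E\|\xi^1\|_2\le9\rho\sqrt{n/d}+\sqrt{d/32}<0.3\sqrt d.
$$
Gordon's inequality with $u=\sqrt d/2$ shows that w.h.p. no vector of $\mathcal T$ has $\sum_\ell\gamma_\ell x_\ell=0$. $\square$

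Next we bound the trace. Let $\zeta_\ell=\|x_\ell\|^2-d$. W.h.p. $\|\zeta\|_\infty\le\alpha_0d/2$.

The Euclidean norm of the vector $(\|x_\ell\|-\sqrt d)_\ell$ is a $1$-Lipschitz function of the inputs, with second moment at most $2n$. So it is at most $3\sqrt n$ w.h.p. By (7), $|\zeta_\ell|\le3\sqrt d\,\big|\|x_\ell\|-\sqrt d\big|$. For small $c_0$ this gives $\|\zeta\|_2/\sqrt d\le9\sqrt n\le\alpha_0d/2$. Thus $K^*(\zeta)\le\alpha_0d/2$.

Let $\gamma\ne0$ be an affine dependence, and let $S(\gamma)$ have $s$ negative eigenvalues. Since $\sum_\ell\gamma_\ell=0$,
$$
\operatorname{tr}S(\gamma)=\langle\gamma,\zeta\rangle\le\tfrac12\alpha_0d\,K(\gamma),\qquad\|S(\gamma)\|_F\le C_1d\,\|\gamma\|_2,
$$
where the second bound is (6). The nuclear norm is the trace plus twice the total magnitude of the negative eigenvalues. With (10), this yields
$$
\alpha_0d\,K(\gamma)\le\tfrac12\alpha_0d\,K(\gamma)+2\sqrt s\,C_1d\,\|\gamma\|_2 .
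$$
Lemma A.3 now gives $s\ge\big(\alpha_0/(320C_1)\big)^2d^2/n$. Decreasing $c_0$ completes the proof. $\square$

### A.4 Proof of Theorem 2.1 ii)

Let $\Lambda$ be a large absolute constant. The constants $C$ in this proof do not depend on it. If $n\le4\Lambda d$, any nonzero affine dependence has at most $d\le4\Lambda d^2/n$ negative eigenvalues.

Assume $n>4\Lambda d$, and put $s=\lceil\Lambda d^2/n\rceil\le d/2$. Let $b$ be the mean of $x_1,\dots,x_s$. W.h.p. $1+\|b\|\le3\sqrt{d/s}\le3\sqrt{n/(\Lambda d)}$. Condition on these $s$ points, and rotate so that $b=\|b\|e_1$.

Write the other inputs as the rows of $[\xi,Z]$, where $\xi$ is the first column and $Z$ has rows $z_\ell$. W.h.p. the Gram matrix of $[\mathbf 1,\xi,Z]$ is within $C\sqrt{nd}$ of $(n-s)I$. So its singular values lie in $[\sqrt n/2,\,2\sqrt n]$.

Choose $u=\beta_0\mathbf 1+\beta_1\xi$ with $\langle u,\mathbf 1\rangle=1$ and $\langle u,\xi\rangle=\|b\|$. Then $|\beta_0|+|\beta_1|\le C/\sqrt{\Lambda dn}$. Clip $\xi$ at $t=\sqrt{n/d}$, and write $u=u^0+u^1$ with $u^0=\beta_0\mathbf 1+\beta_1\xi^0$. By (11) and concentration, w.h.p.
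$$
\|u\|_2+\|u^0\|_2\le\frac C{\sqrt{\Lambda d}},\qquad\|u^0\|_\infty\le\frac C{\sqrt\Lambda\,d},\qquad\|u^1\|_2\le\frac C{\sqrt n}.
$$
These vectors are independent of $Z$, so w.h.p. $\|Z^\top u\|\le C$. There is then a vector $u^2$, orthogonal to $\mathbf 1$ and $\xi$, with $Z^\top u^2=-Z^\top u$ and $\|u^2\|_2\le C/\sqrt n$.

Set $\gamma_\ell=-1/s$ for $\ell\le s$, and $\gamma=u+u^2$ on the other inputs. This is a nonzero affine dependence. Up to a term of rank at most $s$, the block of $S(\gamma)$ on the last $d-1$ coordinates is
$$
I+\sum_{\ell>s}u^0_\ell(z_\ell z_\ell^\top-I)+\sum_{\ell>s}(u^1_\ell+u^2_\ell)(z_\ell z_\ell^\top-I).
$$
By Bernstein's inequality on a net of the sphere, the first sum w.h.p. has operator norm at most $C(\sqrt d\,\|u^0\|_2+d\,\|u^0\|_\infty)$. This is at most $1/2$ for large $\Lambda$. By (6), the second sum has Frobenius norm at most $Cd/\sqrt n$. It therefore has at most $4C^2d^2/n$ eigenvalues below $-1/2$. In total, $S(\gamma)$ has at most $1+s+4C^2d^2/n=O(d^2/n)$ negative eigenvalues. $\square$

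## B Landscape Analysis

In Sections B.1–B.4 the inputs are $\nu$-indefinite. They are then distinct, since a repeated input gives a nonzero affine dependence with $S(\gamma)=0$. Freezing the shape matrices preserves local minimality and stationarity, so we work with (3).

### B.1 Local Openness

**Lemma B.1.** *Let $\mathcal A\subset\mathbb R^q$ be a subspace of dimension $r\ge1$, and let $I$ be a set of neurons with $a_i\in\mathcal A$. Assume that for every linear hyperplane of $\mathcal A$, more than $rn/\nu$ neurons of $I$ have $a_i$ outside it. For $z=(v_i,\beta_i)_{i\in I}$, define $G(z)\in\mathcal A^n$ by*
$$
G(z)_\ell=\sum_{i\in I}e^{\beta_i}a_i\,\pi_i(x_\ell)\,e^{(\theta_i+v_i)^\top x_\ell}.
$$
*Then $G$ maps every neighborhood of $0$ onto a neighborhood of $G(0)$ in $\mathcal A^n$.*

*Proof.* For $E\in\mathcal A^n$, let $\psi_E=\langle E,G\rangle$. The set $\mathcal C=\{E:\|E\|=1,\ \nabla\psi_E(0)=0\}$ is compact.

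For $E\in\mathcal C$, define $\gamma_i$ by (4) with $E$ in place of $R$. Each $\gamma_i$ is an affine dependence, and $\nabla^2\psi_E(0)$ is block diagonal with blocks $\operatorname{diag}(S(\gamma_i),0)$. Choose $\ell$ with $E_\ell\ne0$. Then $\gamma_i\ne0$ whenever $\langle E_\ell,a_i\rangle\neq0$, which holds for more than $rn/\nu$ neurons. So $\nabla^2\psi_E(0)$ has more than $rn$ negative eigenvalues.

By compactness, there is $\kappa>0$ such that its $(rn+1)$-th smallest eigenvalue is at most $-3\kappa$ for all $E\in\mathcal C$. If $\mathcal C$ is empty, take $\kappa=1$.

Suppose $Y_j\to G(0)$ in $\mathcal A^n$, and no $Y_j$ lies in the image of some fixed neighborhood of $0$. Let $z_j$ minimize the coercive function
$$\|G(z)-Y_j\|+\kappa\|z\|^2.$$
Comparison with $z=0$ gives $z_j\to0$. Hence $G(z_j)\ne Y_j$ for large $j$. Let $E_j$ be the unit vector in the direction of $G(z_j)-Y_j$, and pass to a subsequence with $E_j\to E$.

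The first-order condition is $\nabla\psi_{E_j}(z_j)+2\kappa z_j=0$, so $E\in\mathcal C$. The second-order condition gives
$$\nabla^2\psi_{E_j}(z_j)+2\kappa I\succeq0\quad\text{on }\ker DG(z_j).$$
This kernel has codimension at most $rn$. So the $(rn+1)$-th smallest eigenvalue of $\nabla^2\psi_{E_j}(z_j)$ is at least $-2\kappa$. Passing to the limit contradicts the choice of $\kappa$. $\square$

### B.2 Proof of Theorem 2.2

Consider a local minimum of (3), and note that $M_0=1$. Among the subspaces $\mathcal A\subset\mathbb R^q$ that contain $a_i$ for at least $M_{\dim\mathcal A}$ neurons, choose one of least dimension $r$. Such a subspace exists because $m\ge M_q$. Fix a neuron $j$ with $a_j\in\mathcal A$, and let $I$ consist of the other neurons with $a_i\in\mathcal A$.

We claim that $\theta_j$ can be moved to any sufficiently close $\theta$ without changing $F$, at the cost of arbitrarily small changes to the neurons in $I$.

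If $r=0$, then $a_j=0$ and the claim is immediate. If $r\ge1$, minimality shows that a hyperplane of $\mathcal A$ contains at most $M_{r-1}-1$ of the $a_i$. Since $|I|\ge M_r-1$, at least $M_r-M_{r-1}>rn/\nu$ neurons of $I$ lie outside it. Moving $\theta_j$ changes $F$ by a small element of $\mathcal A^n$, and Lemma B.1 lets the neurons in $I$ cancel this change. The claim follows.

Each network obtained in this way has the same loss as the original. It also lies in the interior of the neighborhood on which the original is minimal. So it is a local minimum with the same residual $R$. Differentiating in $a_j$ gives
$$
\sum_\ell\pi_j(x_\ell)\,e^{\theta^\top x_\ell}R_\ell=0
$$
for all $\theta$ in an open set. The functions $\theta\mapsto e^{\theta^\top x_\ell}$ are linearly independent on that set, because the inputs are distinct. Hence $R=0$.

For the softmax network, let $\pi_i=1$ and $a_i=e^{b_i}(w_i,1)$. This is a diffeomorphism onto an open half-space of $\mathbb R^{q+1}$. The network (3) now outputs the numerator $U_\ell$ and the denominator $Z_\ell>0$ of (2). The preceding argument is local, so it applies to the loss $\Phi\big((U_\ell/Z_\ell)_\ell\big)$. The gradient of this loss in $U_\ell$ is $R_\ell/Z_\ell$, so again $R=0$.

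Finally, if $\Phi$ is convex, $R=0$ means that $F$ minimizes $\Phi$ over all of $\mathbb R^{n\times q}$. $\square$

### B.3 Proof of Theorem 2.3

Since $q=1$ and $R\neq0$, each of the $k$ neurons with nonzero weight has $\gamma_i\ne0$. Let $J$ be the Jacobian of $F$ in $(\theta_1,\dots,\theta_m)$. The Hessian of $L$ in these variables is
$$
J^\top\nabla^2\Phi(F)\,J+\operatorname{diag}\big(S(\gamma_1),\dots,S(\gamma_m)\big).
$$
The second term is negative definite on a subspace of dimension at least $k\nu$. Its intersection with $\ker J$ has dimension at least $k\nu-n$, and the first term vanishes there. At a stationary point, the change of variables between (1) and (3) preserves the number of negative eigenvalues. $\square$

### B.4 Proof of Theorem 2.4

Write $\pi$ for the common function $\pi_i$, and let $k=\lceil3n/\nu\rceil+2$. The hypothesis is $m\ge4k$.

**Lemma B.2.** *Let $T\subset\{1,\dots,n\}$ have fewer than $\nu$ elements. Then the inputs in $T$ are affinely independent, and some affine function vanishes on them and is negative on all other inputs.*

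*Proof.* If an affine dependence $\gamma$ is nonnegative outside $T$, then $S(\gamma)$ has at most $|T|<\nu$ negative eigenvalues. Hence $\gamma=0$. This proves affine independence.

Suppose the required function does not exist. By separation, there is a nonzero vector $(\gamma_\ell)_{\ell\notin T}\ge0$ with $\sum_{\ell\notin T}\gamma_\ell\phi(x_\ell)=0$ for every affine $\phi$ that vanishes on the inputs in $T$. This functional is then a linear combination of the evaluations at those inputs. So $\gamma$ extends to a nonzero affine dependence that is nonnegative outside $T$, a contradiction. $\square$

**Lemma B.3.** *Suppose $k$ neurons have nonzero weights of the same sign, and let $\varepsilon>0$. There is a continuous path of these neurons along which $F$ stays within $\varepsilon$ of its initial value and which ends with one of their weights equal to zero.*

*Proof.* By symmetry, assume the weights are positive. Write the output of neuron $i$ as $h_{i\ell}(z)=\pi(x_\ell)e^{\theta_i^\top x_\ell+b_i}$, where $z=(\theta_i,b_i)_{i\le k}$. Let $G=\sum_ih_i$, and let $z^0$ be the initial point. Let $\mathcal U$ be the component of the open set $\{\|G(z)-G(z^0)\|<\varepsilon\}$ that contains $z^0$. It is path-connected.

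*Step 1: separating the neurons.* We charge each neuron a different price for its output. Let $B(y)=(\varepsilon^2-\|y-G(z^0)\|^2)^{-1}$. For $t\in(0,1]$, define on $\mathcal U$
$$
\Psi_t(z)=B(G(z))+\sum_{i=1}^k\sum_{\ell=1}^n i\,h_{i\ell}(z)+t\|z\|^2 .
$$
This function tends to infinity at the boundary of $\mathcal U$ and at infinity, so it has a minimizer $z_t\in\mathcal U$. Its terms are nonnegative, and $\Psi_t(z_t)\le\Psi_1(z^0)$. It follows that the $h_i(z_t)$ are bounded, that $tz_t\to0$ as $t\to0$, and that $\|G(z_t)-G(z^0)\|\le\varepsilon'$ for some $\varepsilon'<\varepsilon$ independent of $t$.

Pass to a sequence $t\to0$ along which $h_i(z_t)\to\bar h_i$ and $\nabla B(G(z_t))\to E$. Put
$$\gamma_{i\ell}=(E_\ell+i)\,\bar h_{i\ell}.$$
In the limit, the first-order conditions say that every $\gamma_i$ is an affine dependence.

The Hessian of $\Psi_t$ in $(\theta_1,\dots,\theta_k)$ is positive semidefinite at $z_t$. It is the sum of $2tI$, a matrix of rank at most $n$, and a block diagonal matrix converging to $\operatorname{diag}(S(\gamma_1),\dots,S(\gamma_k))$. This limit therefore has at most $n$ negative eigenvalues. So at most $n/\nu$ of the $\gamma_i$ are nonzero.

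At least $2n/\nu+2$ neurons thus have $\gamma_i=0$. For such a neuron, $\bar h_i$ is supported on $\{\ell:E_\ell=-i\}$. These sets are disjoint. The two smallest supports have a union $T$ with $|T|\le2n/(2n/\nu+2)<\nu$.

*Step 2: merging two neurons.* Move within $\mathcal U$ to a point $z_t$ of the sequence. Let $h$ and $h'$ be the outputs of these two neurons there. Take $t$ so small that $h+h'$ has norm less than $(\varepsilon-\varepsilon')/2$ outside $T$.

Let $\phi$ be the affine function of Lemma B.2. By affine independence, there are affine functions $\chi_\tau$, continuous in $\tau\in[0,1]$, with $\chi_0=0$ and $he^{\chi_\tau}=h+\tau h'$ on $T$.

First move the pair along $(he^{s\phi},\,h'e^{s\phi})$ for $0\le s\le s^*$. Then move it along
$$
\big(he^{\chi_\tau+s^*\phi},\ (1-\tau)h'e^{s^*\phi}\big),\qquad0\le\tau\le1 .
$$
Both are continuous paths of neurons, and the sum of the pair stays constant on $T$. Outside $T$, the sum has norm less than $(\varepsilon-\varepsilon')/2$ throughout. On the first path this holds because $\phi<0$ there. On the second it holds if $s^*$ is large, because $\chi_\tau$ is bounded on the inputs.

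The total output therefore stays within $\varepsilon$ of $G(z^0)$. At $\tau=1$, the second weight is zero. $\square$

*Proof of Theorem 2.4 i).* Take $k$ neurons with the same center and with nonzero weights that sum to zero. Their output is zero. By Lemma B.1 with $r=1$, the attainable outputs contain a neighborhood of $0$. Scaling the weights gives all of $\mathbb R^n$. $\square$

*Proof of Theorem 2.4 ii).* Take two networks in $\{L<\alpha\}$. Since $\Phi$ is continuous, Lemma B.3 with small $\varepsilon$ gives paths inside this set. Applying it repeatedly, we reduce each network to fewer than $k$ positive and fewer than $k$ negative weights.

A neuron of zero weight can be moved to the center of another neuron and then take over its weight, without changing $F$. We can therefore place the nonzero weights of the first network in positions $1,\dots,2k$, and those of the second in positions $2k+1,\dots,4k$.

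Now move the neurons of zero weight so that the two networks have the same centers, and interpolate the weights linearly. The output moves along a segment, so convexity keeps the loss below $\alpha$. $\square$

### B.5 Proof of Theorem 2.5

Let $\tilde x_\ell=(x_\ell,1)$. A nonzero polynomial of degree at most two vanishes only on a null set. So the matrices $\tilde x_\ell\tilde x_\ell^\top$ almost surely span the symmetric matrices of size $d+1$. There is then an affine dependence $\gamma$ with $S(\gamma)=I_d$.

Write $\pi$ for the common function $\pi_i$, and take the labels $y_\ell=\pi(x_\ell)-\gamma_\ell/\pi(x_\ell)$. The one-neuron network $(a,\theta)=(1,0)$ is stationary, with splitting matrix $I_d$. Its Hessian is $J^\top J+\operatorname{diag}(0,I_d)$, where $J$ is the Jacobian of $F$. This is positive definite, because $\partial F/\partial a\ne0$.

By the implicit function theorem, all nearby labels have a stationary point $(a^*,\theta^*)$ with $a^*>0$ and a positive definite splitting matrix. Let $L^*$ be its loss and $R$ its residual, and put
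$$V(\theta)=\sum_\ell R_\ell\,\pi(x_\ell)\,e^{\theta^\top x_\ell}.$$
Then $V(\theta^*)=0$, $\nabla V(\theta^*)=0$ and $\nabla^2V(\theta^*)\succ0$. So $V>0$ on a punctured neighborhood of $\theta^*$.

Take $m$ copies of this neuron, each with weight $a^*/m$. By convexity of the squared loss, every nearby network satisfies
$$
L\ge L^*+\sum_{i=1}^ma_iV(\theta_i)\ge L^* .
$$
This is therefore a local minimum.

For $m\ge2$ it is not global. Keep one neuron at $(a^*,\theta^*)$, and give a second a small negative weight at a point where $V>0$. With all other weights zero, the loss is below $L^*$. $\square$
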